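# The Helmholtz $h$-BEM on star-shaped polygons: the worst-case GMRES iteration count is of order $k^{1/4}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study GMRES for Galerkin discretisations of two boundary integral equations for the exterior Dirichlet problem in the plane: the standard combined-field equation with coupling parameter $\eta\sim k$, and the star-combined equation. On a star-shaped polygon both operators have norm of order $k^{1/2}$. Galkowski, Müller and Spence proved that $O(k^{1/2})$ iterations suffice for the star-combined equation. We show that the correct worst-case exponent is $1/4$.

At fixed tolerance, $O(k^{1/4})$ iterations suffice for the star-combined equation with any $L^2$-stable basis. They also suffice for the standard equation if the basis is orthonormal and $hk$ is sufficiently small.

Conversely, suppose that the basis is orthonormal, and that either $hk^{3/2}\lesssim1$, or $hk\le1$ and the elements are discontinuous and uniform on each side. Then, for both equations, there are right-hand sides on which GMRES makes almost no progress for a number of iterations proportional to $k^{1/4}$. These right-hand sides can be taken within any prescribed relative distance of the data of a non-grazing plane wave.

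**Keywords:** Helmholtz equation, high frequency, boundary element method, GMRES, polygon, lower bound.

## 1 Introduction

We consider the equation $\Delta u+k^2u=0$ outside a polygon $\Omega\subset\mathbb R^2$, with a Dirichlet condition on $\Gamma:=\partial\Omega$ and with $k$ large. The Neumann trace of the solution satisfies integral equations $Av=f$ in $L^2(\Gamma)$. Here $A$ can be the standard combined-field operator
$$A'_{k,\eta}:=\tfrac12I+D_k'-\mathrm i\eta S_k, \tag{1.1}$$
or the star-combined operator of [20],
$$\mathscr A_k:=(x\cdot n)\big(\tfrac12I+D_k'\big)+x\cdot\nabla_\Gamma S_k-\big(\mathrm ik|x|-\tfrac12\big)S_k . \tag{1.2}$$
We discretise by the Galerkin method and solve the linear system by GMRES. Two questions arise.

- **Q1.** How many iterations are sufficient as $k\to\infty$?
- **Q2.** How many iterations are necessary?

**The result on Q1 and its context.** Galkowski, Müller and Spence [11, Theorem 1.16] showed that $O(k^{1/3})$ iterations suffice for (1.1), with suitable $\eta\sim k$, when the boundary is analytic and positively curved. For polygons their result is the bound $O(k^{1/2})$ for (1.2) in the star-shaped case [11, Remark 4.5]. Both exponents are those of the operator norm. Their argument needs coercivity. For (1.1) on polygons, coercivity is supported by computations [2] but is, as far as we know, unproved.

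We prove the bound $O(k^{1/4})$ for both operators on star-shaped polygons, under the conditions on the discretisation in Theorem 1.3. Although flat sides make the norm larger, this exponent is smaller than the one obtained in [11] for curved obstacles.

**The result on Q2 and its context.** The evidence for sharpness in [11] is numerical and concerns a sphere and an ellipsoid. We know of no earlier $k$-explicit lower bound for these equations on polygons. One obstacle is that the operators are not normal, so approximate eigenvalues do not by themselves constrain GMRES. Theorem 1.4 shows that, for orthonormal bases and resolved meshes, the exponent $1/4$ cannot be lowered on any polygon in a bound that is valid for all right-hand sides.

### 1.1 Formulation of the problem

**Definition 1.1 (Polygon, star-shaped).** A *polygon* is the interior $\Omega$ of a simple closed polygonal curve with no angle equal to $\pi$. Its outward normal is $n$. It is *star-shaped* if, for a suitable choice of origin, $x\cdot n>0$ on every side. We always make such a choice.

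Let $\Phi_k(x,y):=\frac{\mathrm i}4H_0^{(1)}(k|x-y|)$ and $\mathcal S\phi(x):=\int_\Gamma\Phi_k(x,y)\phi(y)\,ds(y)$. The trace of $\mathcal S\phi$ is $S_k\phi$. Its interior and exterior normal derivatives are $(\frac12I+D_k')\phi$ and $(-\frac12I+D'_k)\phi$. For an incident field $u^I$, the right-hand sides belonging to (1.1) and (1.2) are
$$f=\partial_nu^I-\mathrm i\eta u^I\qquad\text{and}\qquad f=x\cdot\nabla u^I-(\mathrm ik|x|-\tfrac12)u^I . \tag{1.3}$$

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the $L^2$ norm and inner product. The notation $a\lesssim b$ means $a\le Cb$ with $C$ independent of $k$, $h$ and the tolerance, and $a\sim b$ means $a\lesssim b\lesssim a$. Throughout, $k\geq1$, and **$A$ denotes either $A'_{k,\eta}$ with $\eta\sim k$ (so $\eta>0$) on any polygon, or $\mathscr A_k$ on a star-shaped polygon.**

We use the following known facts. The operator $S_k$ maps $L^2(\Gamma)$ to $H^1(\Gamma)$, and $A'_{k,\eta}$ is bounded and invertible on $L^2(\Gamma)$ [6, §2]. If $\Omega$ is star-shaped, then [20, Theorem 1.1]
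$$\operatorname{Re}(\mathscr A_k\phi,\phi)\ge\tfrac12\min_\Gamma(x\cdot n)\,\|\phi\|^2 . \tag{1.4}$$

**The Galerkin method.** Let $\mathcal V_h\subset L^2(\Gamma)$ have a finite basis $(\varphi_i)$. Let $P_h$ be the orthogonal projection onto $\mathcal V_h$, and put $A_h:=P_hA|_{\mathcal V_h}$. The Galerkin system is $\mathbf{Av}=\mathbf f$, with $\mathbf A_{ij}=(A\varphi_j,\varphi_i)$ and $\mathbf f_i=(f,\varphi_i)$. The residuals of unrestarted GMRES satisfy
$$\|\mathbf r_m\|_2=\min\{\|p(\mathbf A)\mathbf r_0\|_2:\ \deg p\le m,\ p(0)=1\}.$$

**Assumption 1.2 (Conditions on $\mathcal V_h$).** Each result specifies which of the following it uses.

- **(A)** $\|(I-P_h)w\|\lesssim h\|w\|_{H^1(\Gamma)}$ for all $w\in H^1(\Gamma)$.
- **(B)** $\|\sum w_i\varphi_i\|^2\sim h\sum|w_i|^2$.
- **(O)** The basis is orthonormal, up to a common scalar factor.
- **(R)** One of the following holds.
  - **(R1)** Condition (A) holds and $hk^{3/2}\lesssim1$.
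  - **(R2)** $\mathcal V_h$ consists of all discontinuous piecewise polynomials of a fixed degree, on a mesh that is uniform on each side and has width at most $h\le1/k$.

Conditions (A) and (B) are those of [11], and $hk^{3/2}\lesssim 1$ is the scaling of the two-dimensional mesh threshold there. Condition (R2) implies (A). It includes piecewise constants at ten points per wavelength, for which (O) amounts to a diagonal scaling.

### 1.2 Statement of the main results and discussion

#### 1.2.1 Result concerning Q1

**Theorem 1.3 (Upper bound).** *Let $\Omega$ be a star-shaped polygon. There are $k_0,c_0,C>0$ with the following property. Suppose that $k\ge k_0$ and that either*

*(a) $A=\mathscr A_k$ and (B) holds, or*

*(b) $A=A'_{k,\eta}$ with $\eta\sim k$, (A) and (O) hold, and $hk\le c_0$.*

*Then, for every right-hand side, every initial guess and every $0<\varepsilon<1$, we have $\|\mathbf r_m\|_2\le\varepsilon\|\mathbf r_0\|_2$ whenever*
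$$m\ge C\Big(k^{1/4}\log^{3/4}(2/\varepsilon)+\log(2/\varepsilon)\Big).$$

#### 1.2.2 Results concerning Q2

**Theorem 1.4 (Lower bound).** *Let $A=A'_{k,\eta}$ with $\eta\sim k$ on any polygon, or $A=\mathscr A_k$ on a star-shaped polygon. Assume (O) and (R). Let $f$ be given by (1.3), where $u^I$ is a plane wave whose fixed direction is parallel to no side.*

*There is $c>0$ such that, for every $0<\delta<1$ and all $k\ge k_0(\delta)$, there exists $f_h\in\mathcal V_h$ with*
$$\|f_h-P_hf\|\le\delta\|P_hf\|$$
*for which GMRES, with right-hand side $f_h$ and zero initial guess, satisfies*
$$\|\mathbf r_m\|_2\ge(1-\delta)\|\mathbf r_0\|_2>0\qquad\text{for all }m\le c\,\delta^3k^{1/4}.$$

The two theorems combine as follows.

**Corollary 1.5 (The worst-case iteration count).** *Let $\Omega$ be a star-shaped polygon and assume (O) and (R). If $A=A'_{k,\eta}$, assume also that $hk\le c_0$. For each fixed $\varepsilon\in(0,1)$, the smallest $m$ such that $\|\mathbf r_m\|_2\le\varepsilon\|\mathbf r_0\|_2$ for all right-hand sides lies between two positive multiples of $k^{1/4}$ for all large $k$.*

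**Remark 1.6 (How sharp are the results?).** The dependence on $k$ is sharp, with no logarithmic gap. We do not prove that the dependence on $\varepsilon$ is sharp. Theorem 1.4 makes no claim about an unperturbed plane wave or about non-orthonormal bases.

The data $f_h$ do come from a scattering problem, in which $u^I$ is a finite sum of plane waves. To see this, suppose that $\int_\Gamma(\partial_nu^I-\mathrm i\eta u^I)w\,ds=0$ for all plane waves. The combined potential with density $w$ then has zero far field, so it vanishes outside $\Omega$. Thus $w$ lies in the kernel of the transpose of $A'_{k,\eta}$, and $w=0$. The plane-wave data therefore span a dense subspace, which $P_h$ maps onto $\mathcal V_h$. The same holds for (1.2), whose data are the images of these under $\mathscr A_k(A'_{k,\eta})^{-1}$.

**Remark 1.7 (The ideas behind the proofs).** The large part of $A$ acts on waves running along a side, and is $k^{1/2}$ times a weighted half-integration operator. Its numerical range lies in the quadrant
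$$Q:=\{z:\operatorname{Re}z\ge0,\ \operatorname{Im}z\le0\}.$$
The exterior angle of $Q$ is $3\pi/2$, so treating the region $|z|\le R$ costs about $R^{2/3}$ iterations. Only $O(k/R^2)$ singular values exceed $R$, and each costs $O(1)$ iterations. The two costs balance at $R=k^{3/8}$, where both equal $k^{1/4}$.

For the lower bound we construct quasimodes along both edges of $Q$. We also show that the resolvent satisfies the bound for a normal operator with spectrum in $Q$, up to a constant, outside a fixed neighbourhood of $Q$. The quasimode errors can then be absorbed by a Bernstein-type inequality, although they are not small in absolute terms.

**Remark 1.8 (Comparison to previous results).** The bounds in [11] come from the estimate in [1], which uses only the norm and the coercivity constant. On star-shaped polygons $\|A'_{k,\eta}\|\sim k^{1/2}$ by [5], and the inverse is bounded by [8]. For trapping obstacles, [18] gives upper bounds that are conditional on hypotheses about the eigenvalues.

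Several of our tools are borrowed.

- Removing outlying eigenvalues with polynomial factors is standard [4, 18].
- Treating the resolvent as a meromorphic function, with growth controlled by singular values, is the approach of [16]. See also [3].
- The role of the exterior angle is classical in polynomial approximation. For a recent treatment of diagonalisable matrices, see [9].
- The Fourier representation on flat boundaries is used for $k$-explicit bounds in [7].
- Rellich identities were applied to real shifts of the double-layer operator in [10].
- The Galerkin stability argument in Lemma 3.2 is in the spirit of [13, 12], which treat smooth boundaries.

**Outline of the paper.** Section 2 describes the structure of $A$. Theorem 1.3 is proved in §3 and Theorem 1.4 in §4.

## 2 Bounds on the integral operators on a polygon

Let $L_1,L_2,\dots$ be the distinct lines that contain a side, and let $\Gamma_j$ be the union of the sides in $L_j$. Parametrise $L_j$ by arclength $s$, measured from its point nearest the origin. Fix an interval $[-l,l]$ containing every $\Gamma_j$. For a function $g$ on a line, with unitary Fourier transform $\hat g$, set
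$$\|g\|_E^2:=\int\omega|\hat g|^2d\xi,\qquad |g|_G^2:=\int_{|\xi|\le2k}\omega|\hat g|^2d\xi,\qquad |g|_T^2:=\int\Big(1-\frac{\xi^2}{k^2}\Big)_+^2|\hat g|^2d\xi,$$
where
$$\omega(\xi):=1+|1-\xi/k|^{-1/2}+|1+\xi/k|^{-1/2}.$$
For $\phi\in L^2(\Gamma)$, let $\phi_j$ be $\phi|_{\Gamma_j}$ extended by zero to $L_j$. The same three quantities are defined for $\phi$ by summing their squares over $j$. Then $\|\phi\|_E\sim\|\phi\|+|\phi|_G$ and $|\phi|_T\le\min(\|\phi\|,|\phi|_G)$. The seminorm $|\cdot|_T$ measures waves that cross the sides transversally.

**Lemma 2.1.**

*(i) Multiplication by the indicator function of an interval, or by a fixed $\chi\in C_c^\infty(\mathbb R)$, is bounded in $\|\cdot\|_E$, uniformly in $k$ and in the interval. Also $|\chi g|_T\lesssim|g|_T+k^{-1}\|g\|$.*

*(ii) $\|\phi\|_E\lesssim k^{1/4}\|\phi\|$ for $\phi\in L^2(\Gamma)$.*

*(iii) For each $n\ge1$, $\|\phi\|_E^2\lesssim(1+(k/n)^{1/2})\|\phi\|^2$ on a subspace of $L^2(\Gamma)$ of codimension $\lesssim n$.*

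*Proof.* (i) For half-lines this follows from the boundedness of the Hilbert transform on $L^2(|\xi|^{-1/2}d\xi)$ [21, Chapter V], because multiplication commutes with modulation. Intervals and $\chi$ are superpositions of half-lines. The last bound holds because $(1-\xi^2/k^2)_+$ is $(2/k)$-Lipschitz and $\hat\chi$ decays rapidly.

(ii) Use $|\hat\phi_j|\lesssim\|\phi\|$ where $|\xi\mp k|\le1$, and $\omega\lesssim k^{1/2}$ elsewhere.

(iii) Require each $g=e^{\mp\mathrm iks}\phi_j$ to have mean zero on each of $n$ equal subintervals of $[-l,l]$. The compactly supported primitive $g_1$ of $g$ then satisfies $\|g_1\|\lesssim\|g\|/n$. Hölder's inequality gives
$$\int|\xi|^{-1/2}|\hat g|^2\le\|g_1\|^{1/2}\|g\|^{3/2}\lesssim n^{-1/2}\|g\|^2.\qquad∎$$

The half-integration operators
$$J_\pm g(s):=\pi^{-1/2}\int_0^\infty t^{-1/2}g(s\mp t)\,dt$$
have Fourier multipliers $(\pm\mathrm i\xi)^{-1/2}$. On $L_j$, put $a_\pm:=\eta/k$ for (1.1) and $a_\pm:=|x|\mp s$ for (1.2). In both cases $a_\pm$ are smooth and positive, $a_+$ is nonincreasing, and $a_-$ is nondecreasing. Define $N$ on $L^2(\Gamma)$ by
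$$N\phi:=\Big(\frac k8\Big)^{1/2}e^{-\mathrm i\pi/4}\sum_\pm a_\pm e^{\pm\mathrm iks}J_\pm\big(e^{\mp\mathrm iks}\phi_j\big)\qquad\text{on }\Gamma_j . \tag{2.1}$$

**Theorem 2.2 (Structure of $A$).** *Let $B:=A-N$. For all $\phi,\psi\in L^2(\Gamma)$,*
$$(N\phi,\phi)\in Q,\qquad |(N\phi,\phi)|+\|\phi\|^2\gtrsim\|\phi\|_E^2, \tag{2.2}$$
$$|(B\phi,\psi)|\lesssim\|\phi\|\|\psi\|+\|\phi\|_E|\psi|_T+|\phi|_T\|\psi\|_E, \tag{2.3}$$
$$|(A\phi,\psi)|\lesssim\|\phi\|\|\psi\|+|\phi|_G\|\psi\|_E\lesssim\|\phi\|_E\|\psi\|_E. \tag{2.4}$$

The interaction between different lines is controlled by the next lemma.

**Lemma 2.3.** *Let $i\ne j$ and $X\in\{k,\partial_{x_1},\partial_{x_2}\}$. Then $|\int_{L_i}(X\mathcal S\phi_j)\overline{\psi_i}\,ds|$ is bounded by a multiple of the right-hand side of (2.3).*

*Moreover, let $L$ be a line parallel and sufficiently close to $L_i$, with unit normal $n_i$. On the part of $L$ in any fixed disc, and uniformly in $L$,*
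$$\|\partial_{n_i}\mathcal S\phi_j\|_{L^2}\lesssim\|\phi_j\|_E. \tag{2.5}$$

*Proof of Theorem 2.2 using Lemma 2.3.* By Plancherel's theorem, $(J_+g,g)$ lies in the sector $|\arg z|\le\pi/4$ and has real part $2^{-1/2}\int|\xi|^{-1/2}|\hat g|^2$. Let $g$ be supported in $[-l,l]$ and put $g_t:=1_{\{s<t\}}g$. Since $J_+$ is a Volterra operator,
$$(a_+J_+g,g)=a_+(l)(J_+g,g)+\int_{-l}^l(-a_+'(t))\,(J_+g_t,g_t)\,dt .$$
Both terms lie in the same sector. The same argument, reflected, applies to $a_-J_-$. This proves (2.2).

Now consider the block of $A$ from $\Gamma_j$ to itself, and let $t=s-s'$. The kernel of $D_k'$ vanishes there. The kernels of $-\mathrm ikS_k$ and $\partial_sS_k$ are
$$\tfrac k4H_0^{(1)}(k|t|)\qquad\text{and}\qquad-\tfrac{\mathrm ik}4\operatorname{sgn}(t)H_1^{(1)}(k|t|),$$
and $x\cdot\nabla_\Gamma=s\,\partial_s$. Replacing the Hankel functions by their leading large-argument terms gives exactly (2.1).

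The remainders are bounded coefficients times convolutions with kernels $kK(kt)$. Each $K$ is $O(|t|^{-3/2})$ at infinity, and is an $L^1$ function plus a multiple of $\mathrm{p.v.}\,t^{-1}1_{\{|t|<1\}}$. These convolutions are bounded on $L^2$, uniformly in $k$. So is the term $\frac12S_k$ in (1.2), by Schur's test.

The block from $\Gamma_j$ to $\Gamma_i$, $i\neq j$, is a combination of the operators $X\mathcal S$. Its coefficients are restrictions to $\Gamma_i$ of functions in a bounded subset of $C_c^\infty(L_i)$. Move these coefficients onto $\psi_i$ and apply Lemma 2.3 and Lemma 2.1(i)–(ii). This gives (2.3).

The bound (2.4) for $B$ follows from (2.3). For $N$ it follows from Plancherel's theorem, on splitting at $|\xi|=2k$ and using Lemma 2.1(i). ∎

*Proof of Lemma 2.3.* Suppose first that the lines are parallel, at distance $d>0$. The kernel $X\Phi_k$ equals $k^{1/2}e^{\mathrm ik|x-y|}$ times a smooth function, up to $O(k^{-1/2})$. The phase satisfies $\big|\partial_s\partial_{s'}|x-y|\big|=d^2|x-y|^{-3}\neq0$. An oscillatory integral operator with such a phase and a smooth compactly supported amplitude has $L^2$ norm $O(k^{-1/2})$ [21, Chapter IX, §1.1]. Hence $X\mathcal S$ is bounded on $L^2$, uniformly in $k$ and locally uniformly in $d$. Both claims follow.

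Suppose now that the lines meet at an angle $\theta\in(0,\pi)$. Our bounds will depend only on $\theta$, so we may rescale to $k=1$. Take $L_j$ to be the $x_1$-axis and $L_i=\{r(\cos\theta,\sin\theta):r\in\mathbb R\}$, and drop the indices on $\phi$ and $\psi$. With $\mu:=\sqrt{1-\xi^2}$ positive or positive imaginary,
$$\mathcal S\phi(x)=\frac{\mathrm i}{2\sqrt{2\pi}}\int e^{\mathrm i\xi x_1+\mathrm i\mu|x_2|}\hat\phi(\xi)\frac{d\xi}{\mu}.$$
The three traces on $L_i$ are therefore multiples of $U[\hat\phi]$, $U[\xi\hat\phi]$ and $\operatorname{sgn}(r)U[\mu\hat\phi]$, where
$$U[g](r):=\int e^{\mathrm i(r\xi\cos\theta+|r|\mu\sin\theta)}g(\xi)\frac{d\xi}\mu .$$

We first estimate $U[g]$ on $r>0$. For $r<0$, replace $\theta$ by $\pi-\theta$. If $g$ is supported in $|\xi|<1$, the substitution $\xi=\cos\alpha$ gives
$$U[g](r)=\int_0^\pi e^{\mathrm ir\cos(\alpha-\theta)}g(\cos\alpha)\,d\alpha,\qquad \|U[g]\|^2_{L^2(0,\infty)}\lesssim\int_0^\pi\frac{|g(\cos\alpha)|^2}{|\sin(\alpha-\theta)|}d\alpha. \tag{2.6}$$
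The inequality follows by splitting at $\alpha=\theta$ and using Plancherel's theorem.

If $g$ is supported in $\xi>1$ or in $\xi<-1$, put $\nu=|\mu|$. Then $|U[g](r)|\le\int_0^\infty e^{-r\nu\sin\theta}|g||\xi|^{-1}d\nu$. The Laplace transform is bounded on $L^2(0,\infty)$, so
$$\|U[g]\|^2\lesssim\int\frac{|g|^2}{|\xi||\mu|}\,d\xi. \tag{2.7}$$
Fix $\delta>0$ with $|\cos\theta|\le1-2\delta$. By (2.6), the bound (2.7) holds on the whole line for every $g$ supported in $|\xi|\ge1-\delta$. We split $\hat\phi$ into the following pieces.

*The piece $|\xi|\ge1+\delta$.* By (2.7), all three traces have norm $\lesssim\|\phi\|$.

*The piece $|\xi|\le1-\delta$.* Use the formula in (2.6) and the Cauchy–Schwarz inequality. With $\psi_+:=1_{\{r>0\}}\psi$,
$$\Big|\int_0^\infty U[g]\overline\psi\,dr\Big|\lesssim|\phi|_T\Big(\int_{-1}^1\frac{|\hat\psi_+(t)|^2}{\sqrt{1-t^2}}dt\Big)^{1/2}\lesssim|\phi|_T\|\psi\|_E .$$
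The half-line $r<0$ is treated in the same way.

*The pieces $|\xi\mp1|<\delta$.* By (2.7), the third trace has norm $\lesssim\|\phi\|$. For the other two, $\|U[g]\|\lesssim\|\phi\|_E$. The function $U[g]$ is Lipschitz on $\mathbb R$, and
$$(\partial_r\mp\mathrm i\cos\theta)U[g]=\mathrm i\cos\theta\;U[(\xi\mp1)g]+\mathrm i\sin\theta\operatorname{sgn}(r)\,U[\mu g].$$
By (2.7), the right-hand side has norm $\lesssim\|\phi\|$. Thus the Fourier transform of $U[g]$ has $L^2$ norm $\lesssim\|\phi\|$ outside $[-1+\delta,1-\delta]$. It follows that
$$|(U[g],\psi)|\lesssim\|\phi\|\|\psi\|+\|\phi\|_E|\psi|_T.$$

This proves the first claim. For (2.5), put the origin at $L\cap L_j$. On $r>0$ the normal derivative corresponds to $g=(\mu\cos\theta-\xi\sin\theta)\hat\phi$. For $|\xi|<1$ this equals $\sin(\alpha-\theta)\hat\phi$, which cancels the singularity in (2.6). For $|\xi|>1$ we use (2.7). The half-line $r<0$ is symmetric. ∎

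Let $W(\cdot)$ denote the numerical range. Let $s_n(\cdot)$ denote the distance in norm to the operators of rank less than $n$; for a matrix this is the $n$th singular value.

**Corollary 2.4.** *For all $\phi\in L^2(\Gamma)$ and $n\geq 1$,*
$$\|\phi\|_E^2\lesssim|(A\phi,\phi)|+\|\phi\|^2,\qquad \operatorname{Re}\big(e^{\mathrm i\pi/4}(A\phi,\phi)\big)\ge-C\|\phi\|^2, \tag{2.8}$$
$$W(A)\subset\{z:\operatorname{dist}(z,Q)\le C(1+|z|)^{1/2}\},\qquad s_n(A)\le C\big(1+(k/n)^{1/2}\big). \tag{2.9}$$

*Proof.* The first three statements follow from (2.2) and the bound $|(B\phi,\phi)|\lesssim\|\phi\|_E\|\phi\|$.

For the last, let $H$ be the positive operator with $\|H\phi\|=\|\phi\|_E$. By (2.4), $A=HXH$ with $\|X\|\lesssim1$. By Lemma 2.1(iii), $H$ is within $C(1+(k/n)^{1/4})$ of an operator of rank $\lesssim n$. Hence $A$ is within $C(1+(k/n)^{1/2})$ of an operator of rank $\lesssim n$. Lemma 2.1(ii) covers bounded $n$. ∎

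## 3 Proof of Theorem 1.3 (the result concerning Q1)

The theorem follows from a statement about matrices and a stability estimate.

**Lemma 3.1.** *Let $\mathbf M$ be a matrix that satisfies both bounds in (2.9) with constant $C_0\ge1$. Suppose that $\|(\mathbf M+t)^{-1}\|\le C_0$ for all $t\ge0$. Let $0<\varepsilon<1$ and $\Lambda:=\log(2/\varepsilon)$. Then there is a polynomial $p$ with*
$$p(0)=1,\qquad\|p(\mathbf M)\|\le\varepsilon,\qquad\deg p\le C(k^{1/4}\Lambda^{3/4}+\Lambda),$$
*where $C$ depends only on $C_0$.*

**Lemma 3.2.** *Let $\Omega$ be a star-shaped polygon, let $A=A'_{k,\eta}$ with $\eta\sim k$, and assume (A). If $k$ is sufficiently large and $hk$ is sufficiently small, then $\|(A_h+t)^{-1}\|\lesssim1$, uniformly in $t\ge0$.*

*Proof of Theorem 1.3 using Lemmas 3.1 and 3.2.* Up to a positive scalar, which does not affect GMRES, $\mathbf A$ equals $\mathbf M=T^*AT$. Here $T$ maps coefficient vectors onto $\mathcal V_h$, and $\|T\mathbf w\|\sim\|\mathbf w\|_2$. Since $Q$ is a cone, $\mathbf M$ inherits (2.9).

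In case (a), the bound on $(\mathbf M+t)^{-1}$ follows from (1.4). In case (b), $T$ is an isometry and the bound is Lemma 3.2. Now apply Lemma 3.1. ∎

### 3.1 Proof of Lemma 3.1

*Step 1: the contour.* Write $e^{\mathrm i\pi/4}z=x+\mathrm iy$. For a large constant $a$, the convex set
$$K:=\{z:\ x\ge-a,\ |y|\le x+a+a(x+a)^{1/2}\}$$
contains $Q$, the disc $|z|\le2$, and all points within distance $1$ of $W(\mathbf M)$. On $K$,
$$\operatorname{dist}(z,Q)\lesssim(1+|z|)^{1/2},\qquad x\ge|z|/2-C. \tag{3.1}$$
Put $\delta_0:=1/(4C_0)$ and $\Sigma:=\{\operatorname{Re}z<\delta_0,\ |\operatorname{Im}z|<\delta_0\}$. The resolvent $(z-\mathbf M)^{-1}$ has norm at most $1$ outside the interior of $K$. By a Neumann series, it has norm at most $2C_0$ on $\overline\Sigma$.

With $R_0$ a large constant, set
$$R:=R_0\max\{1,(k/\Lambda)^{3/8}\},\qquad K_R:=(K\cap\{|z|\le R\})\setminus\Sigma .$$
The boundary of $K_R$ is a Jordan curve made of a convex arc and three segments. Its total rotation is at most $6\pi$.

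*Step 2: separating $0$ from $K_R$.* Let $g$ be the Green function of $\mathbb C\setminus K_R$ with pole at infinity. We claim that
$$g(0)\gtrsim R^{-2/3}. \tag{3.2}$$
With principal branches, put
$$v(z):=\operatorname{Re}(-e^{\mathrm i\pi/4}z)^{2/3}-C_1\operatorname{Re}(-e^{\mathrm i\pi/4}z)^{1/6}-C_1 .$$
This function is harmonic outside $K$. Its first term is at most $C|z|^{-1/3}\operatorname{dist}(z,Q)$, and $\operatorname{Re}(-e^{\mathrm i\pi/4}z)^{1/6}\ge\frac12|z|^{1/6}$. By (3.1), $v\le0$ on $K$ if $C_1$ is large.

On $|z|=2R$ we have $v\le(2R)^{2/3}$ and $g\ge\log2$. The maximum principle in $\{|z|<2R\}\setminus K$ gives $g\ge(\log 2)(2R)^{-2/3}v$ there. For a large constant $t_1$ we have $v(-t_1)\ge1$. Taking $R_0>t_1$, we obtain $g(-t_1)\gtrsim R^{-2/3}$. Harnack's inequality along $[-t_1,0]\subset\Sigma$ gives (3.2).

The Faber polynomials $F_n$ of a Jordan region of total rotation $V$ are bounded by $V/\pi$ on that region; see [17] and [14, Chapter I, §6]. Thus $|F_n|\le6$ on $K_R$. If $\Psi$ is the exterior conformal map, then $F_n-\Psi^n$ is analytic outside $K_R$, including at infinity. Hence $|F_n(0)|\ge e^{ng(0)}-7$. Taking $q_0:=F_n/6$ for a suitable $n$, we obtain
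$$\deg q_0\lesssim R^{2/3},\qquad|q_0|\le1\text{ on }K_R,\qquad|q_0(0)|\ge2 .$$
For an integer $\ell\geq1$, let
$$q(z):=\Big(\frac{q_0(z)}{q_0(0)}\Big)^\ell\Big(\frac{q_0(z)-q_0(1)}{(1-z)(q_0(0)-q_0(1))}\Big)^2 .$$
This is a polynomial with $q(0)=1$. The point $1$ lies in $K_R$, at distance at least $3/4$ from $\partial K_R$. Therefore $|q(z)|\lesssim2^{-\ell}(1+|z|)^{-2}$ on $\partial K_R$, and
$$\int_{\partial K_R}|q(z)||dz|\lesssim2^{-\ell}. \tag{3.3}$$

*Step 3: removing the large eigenvalues.* Take $R_0\ge16C_0$ and $r:=\lceil(16C_0)^2k/R^2\rceil$. By the singular value decomposition, $\mathbf M=\mathbf B+\mathbf F$ with
$$\|\mathbf B\|\le R/8,\qquad\operatorname{rank}\mathbf F\le r,\qquad s_n(\mathbf F)\le(R/8)(r/n)^{1/2}.$$
For $|\mu|\le4/R$, put $\mathbf G(\mu):=\mu\mathbf F(I-\mu\mathbf B)^{-1}$ and $d(\mu):=\det(I-\mathbf G(\mu))$. Then $I-\mu\mathbf M=(I-\mathbf G)(I-\mu\mathbf B)$. The determinant and the adjugate of $I-\mathbf G$ are both bounded by
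$$\prod_n(1+s_n(\mathbf G))\le\prod_{n\le r}2(r/n)^{1/2}\le4^r.$$
Hence
$$|d(\mu)|\le4^r,\qquad\|d(\mu)(I-\mu\mathbf M)^{-1}\|\le2\cdot4^r,\qquad d(0)=1,$$
and the matrix function here is analytic.

By Jensen's formula, $d$ has at most $2r$ zeros $\mu_j$ in $|\mu|\le2/R$, counted with multiplicity. Let $d_1(\mu):=d(\mu)/\prod_j(1-\mu/\mu_j)$. Each factor in the denominator has modulus at least $1$ on $|\mu|=4/R$, so $|d_1|\le4^r$ in that disc. Also $d_1(0)=1$, and $d_1$ has no zeros in $|\mu|\le2/R$. Harnack's inequality for $r\log4-\log|d_1|$ gives $|d_1|\ge4^{-2r}$ on $|\mu|\le1/R$.

Put $\Delta(z):=\prod_j(1-\mu_jz)$ and take $\mu=1/z$ above. We find that $\Delta(z)(z-\mathbf M)^{-1}$ has no poles in $R\le|z|<\infty$, and that its norm on $|z|=R$ is at most $2\cdot256^r/R$. Also $|\Delta(z)|\le e^{4r|z|/R}$ for all $z$.

By (3.1), on $K_R$ we have
$$\Big|1-\frac{e^{\mathrm i\pi/4}z}{2R}\Big|^2\le1-\frac{|z|}{4R}+\frac CR .$$
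The $80r$th power of this factor therefore has modulus at most $\exp(-10r|z|/R+Cr/R)$. Let
$$P(z):=\Delta(z)\Big(1-\frac{e^{\mathrm i\pi/4}z}{2R}\Big)^{80r}.$$
Together with Step 1, these bounds show that all finite poles of $P(z)(z-\mathbf M)^{-1}$ lie in the interior of $K_R$, and that
$$\|P(z)(z-\mathbf M)^{-1}\|\lesssim e^{Cr/R}\qquad\text{on }\partial K_R. \tag{3.4}$$

*Step 4: conclusion.* Let $p:=Pq$, so that $p(0)=1$. Cauchy's formula on $\partial K_R$, with (3.3) and (3.4), gives $\|p(\mathbf M)\|\lesssim2^{-\ell}e^{Cr/R}$. Our choice of $R$ ensures $r\lesssim R^{2/3}\Lambda$, and hence $r/R\lesssim\Lambda$. Some $\ell\lesssim\Lambda$ therefore gives $\|p(\mathbf M)\|\le\varepsilon$. Finally,
$$\deg p\lesssim R^{2/3}\Lambda\lesssim k^{1/4}\Lambda^{3/4}+\Lambda.\qquad∎$$

### 3.2 Proof of Lemma 3.2

For $t$ larger than some constant $t_0$, the claim follows from the bound on $W(A)$ in (2.9). Let $0\le t\le t_0$.

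*Step 1: the continuous problem.* Let $g=(A+t)\phi$ and $u:=S_k\phi$. We claim that
$$\|\phi\|_E+k\|u\|+\|\nabla_\Gamma u\|\lesssim\|g\|. \tag{3.5}$$
Let $\partial_-$ and $\partial_+$ be the interior and exterior normal derivatives of $\mathcal S\phi$. Then $\phi=\partial_--\partial_+$ and $g=\partial_-+t\phi-\mathrm i\eta u$. Green's identity and the radiation condition give $\operatorname{Im}(\partial_-,u)=0$ and $\operatorname{Im}(\partial_+,u)\ge0$. Hence $\operatorname{Im}(g,u)\le-\eta\|u\|^2$, and so
$$\eta\|u\|\le\|g\|,\qquad\|\partial_-+t\phi\|\le2\|g\|.$$
Set
$$I_1:=\int_\Gamma(x\cdot n)|\phi|^2,\qquad I_2:=\int_\Gamma(x\cdot n)|\nabla_\Gamma u|^2,\qquad I_3:=2\operatorname{Re}\int_\Gamma(x\cdot\nabla_\Gamma u)\overline\phi,$$
and $\mathcal E:=\|g\|(\|g\|+\|\phi\|+\|\nabla_\Gamma u\|)$. The coercivity (1.4) gives
$$I_3\ge(2t+c)I_1-C\mathcal E \tag{3.6}$$
for some $c>0$.

The Rellich identity in $\Omega$ is valid for single-layer potentials with $L^2$ density (see [8] and [19, Chapter 4]). It reads
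$$\int_\Gamma\Big[(x\cdot n)\big(|\partial_-|^2-|\nabla_\Gamma u|^2+k^2|u|^2\big)+2\operatorname{Re}\big((x\cdot\nabla_\Gamma u)\overline{\partial_-}\big)\Big]ds=2k^2\int_\Omega|\mathcal S\phi|^2\ge0 .$$
It gives $I_2\le t^2I_1-tI_3+C\mathcal E$, and so $I_2\lesssim\mathcal E$ by (3.6). Since $|I_3|\lesssim(I_1I_2)^{1/2}$, (3.6) then gives $I_1\lesssim\mathcal E$. Thus $\|\phi\|+\|\nabla_\Gamma u\|\lesssim\|g\|$, and (2.8) completes the proof of (3.5).

Since $A$ is invertible, the method of continuity shows that $A+t$ is invertible.

*Step 2: positivity on $\mathcal V_h^\perp$.* We show that, for small $hk$,
$$\operatorname{Re}\big((A+t)^{-1}w,w\big)\gtrsim\|w\|^2\qquad\text{for all }w\perp\mathcal V_h. \tag{3.7}$$
For each vertex $v$, let $\Gamma^v$ consist of the two segments of length $1/k$ that meet at $v$. We call what remains of each side its *middle part*. Let $D_0$ be the direct sum of the compressions of the Laplace adjoint double-layer operator to the sets $\Gamma^v$, extended by zero.

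On a wedge of angle $\theta$, the Laplace operator exchanges the two legs. Its kernel has modulus $r'|\sin\theta|/\big(2\pi(r^2+r'^2-2rr'\cos\theta)\big)$. Schur's test with the weight $r^{-1/2}$ gives the classical bound
$$\frac{|\sin\theta|}{2\pi}\int_0^\infty\frac{r^{1/2}\,dr}{1+r^2-2r\cos\theta}=\frac12\Big|\cos\frac\theta2\Big|<\frac12$$
on its norm. Therefore $A_0:=(\frac12+t)I+D_0$ is bounded and coercive, uniformly in $k$ and $t$.

Let $\|w\|=1$, $\phi:=(A+t)^{-1}w$ and $y:=(D_k'-D_0)\phi-\mathrm i\eta S_k\phi$. Then $\phi=A_0^{-1}w-A_0^{-1}y$. To prove (3.7), it suffices to show that
$$\operatorname{dist}(A_0^{-1}y,\mathcal V_h)\to0\quad\text{as }hk\to0,\text{ uniformly in }k,t,w. \tag{3.8}$$

Call a function $y_1$ *regular* on a segment if $\|y_1\|+k^{-1}\|\partial_sy_1\|\lesssim1$ there. By (3.5), $\eta S_k\phi$ is regular on every side.

Next, let $j\ne i$, and let $\tilde\phi_j$ be $\phi_j$, possibly with its part on some $\Gamma^v$ removed. By (3.5), Lemma 2.1(i) and (2.5), the field $\partial_{n_i}\mathcal S\tilde\phi_j$ has $L^2$ norm $\lesssim k^{-1/2}$ on the $1/k$-neighbourhood of $\Gamma_i$ in the plane. It solves the Helmholtz equation away from $\operatorname{supp}\tilde\phi_j$. By interior elliptic estimates on discs of radius $\sim1/k$, it is regular on every segment of $\Gamma_i$ at distance $\gtrsim1/k$ from that support.

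Consequently, $y$ is regular on each middle part. On each leg of $\Gamma^v$, it is a regular function plus $(D_k'-D_0)(1_{\Gamma^v}\phi)$. Dilate $\Gamma^v$ unitarily to a wedge with legs of length one. There $D_k'-D_0$ becomes a $k$-independent operator with bounded kernel, so it is compact. The dilated restrictions $y|_{\Gamma^v}$ therefore lie in a fixed compact subset of $L^2$.

The operator $A_0^{-1}$ is a scalar on the middle parts. On each dilated wedge it is independent of $k$ and continuous in $t$. Thus $A_0^{-1}y$ is also regular on the middle parts, and its dilated restrictions also lie in a fixed compact set.

Given $\epsilon>0$, approximate this compact set to within $\epsilon$ by finitely many smooth functions supported inside the legs. On the middle parts, where the supremum norm is $\lesssim k^{1/2}$, cut off within distance $\epsilon^2/k$ of the ends. This produces a function within $C\epsilon$ of $A_0^{-1}y$ whose $H^1(\Gamma)$ norm is at most $C_\epsilon k$. By (A), the distance in (3.8) is at most $C\epsilon+C_\epsilon hk$. This proves (3.8).

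*Step 3: the discrete problem.* Let $\phi_h\in\mathcal V_h$ and $g:=(A_h+t)\phi_h$. Then $w:=(A+t)\phi_h-g$ is orthogonal to $\mathcal V_h$, and $(A+t)^{-1}w=\phi_h-(A+t)^{-1}g$. By (3.7) and (3.5),
$$\|w\|^2\lesssim|((A+t)^{-1}g,w)|\lesssim\|g\|\|w\|.$$
Hence $\|\phi_h\|\lesssim\|g+w\|\lesssim\|g\|$. ∎

## 4 Proof of Theorem 1.4 (the result concerning Q2)

In this section (R) holds and $k$ is large. We state four lemmas, deduce the theorem from them in §4.1, and prove them in §4.2.

**Lemma 4.1 (The projection).** *Let $\Sigma$ be a side, and let $g$ be a function on its line with $\operatorname{supp}\hat g\subset[-k,k]$. Then $\|P_h(1_\Sigma g)\|_E\lesssim\|g\|_E$. The data $f$ in Theorem 1.4 satisfy $\|P_hf\|_E\sim\|P_hf\|\sim k$.*

**Lemma 4.2 (The resolvent).** *There is $C_1\geq1$ such that $z-A_h$ is invertible whenever $d:=\operatorname{dist}(z,Q)\ge C_1$. For such $z$ and $g\in\mathcal V_h$, the function $\psi:=((z-A_h)^*)^{-1}g$ satisfies*
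$$\|\psi\|+|z|^{-1/2}\|\psi\|_E\lesssim d^{-1}\|g\|,\qquad|z|^{1/2}|\psi|_T\lesssim\big(d^{-1}+|z|^{-1/2}\big)\|g\|.$$

**Lemma 4.3 (Quasimodes on both edges of $Q$).** *There are a constant $c_1\in(0,1)$ and numbers $\sigma_0\sim1$ and $\beta\in[\frac12,1]$ with the following property. For $\sigma\in\sigma_0\mathbb Z$ with $0<|\sigma|\le c_1k$, put*
$$\lambda_\sigma:=\beta\Big(\frac k{8|\sigma|}\Big)^{1/2}\times\begin{cases}1,&\sigma<0,\\-\mathrm i,&\sigma>0.\end{cases}$$
*There exist $U_\sigma\in\mathcal V_h$ and $r_\sigma\in L^2(\Gamma)$ such that, for all coefficients $\alpha_\sigma$,*
$$\Big\|\sum\alpha_\sigma U_\sigma\Big\|\sim\|\alpha\|_{\ell^2},\qquad\Big\|\sum\alpha_\sigma r_\sigma\Big\|\lesssim\|\alpha\|_{\ell^2},\qquad\|U_\sigma\|_E\lesssim|\lambda_\sigma|^{1/2}, \tag{4.1}$$
*and, for all $\psi\in\mathcal V_h$,*
$$\big|\big((A-\lambda_\sigma)U_\sigma-k^{-1}|\lambda_\sigma|^3r_\sigma,\ \psi\big)\big|\lesssim\|\psi\|+|\lambda_\sigma|^{1/2}|\psi|_T+|\lambda_\sigma|^{-1/2}\|\psi\|_E. \tag{4.2}$$

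Write $\langle x\rangle:=(1+x^2)^{1/2}$. For $\rho>0$, let $Z(\zeta):=\rho\zeta^{3/2}$ with $0\le\arg\zeta\le\pi$. This maps the upper half-plane conformally onto $\mathbb C\setminus Q$, and it maps $\mathbb R$ bijectively onto $\partial Q$. By homogeneity and compactness,
$$|Z(\zeta)-Z(\zeta')|\sim\rho\,|\zeta-\zeta'|\,(|\zeta|+|\zeta'|)^{1/2} \tag{4.3}$$
in the closed upper half-plane, with absolute constants.

**Lemma 4.4 (A sampling inequality).** *There are absolute constants $\kappa\in(0,1)$ and $C,C_2\ge1$ with the following property. Let $m\ge2$, and let $p$ be a polynomial of degree at most $m$ with $p(0)=1$. Put*
$$F(z):=p(z)\Big(1+\frac{e^{\mathrm i\pi/4}z}{\rho m^{3/2}}\Big)^{-2m},\qquad M:=\sup_{x\in\mathbb R}\frac{|F(Z(x))|}{\langle x\rangle^{3/4}} .$$

*(i) For all $y\in\mathbb R$, $|F(Z(y+\mathrm i))|\le CM\langle y\rangle^{3/4}$.*

*(ii) If real numbers $x_j$ satisfy $|x_j-j\kappa|\le\kappa/4$ for $1\le|j|\le C_2m/\kappa$, then*
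$$M\le2\max_j|F(Z(x_j))|\langle x_j\rangle^{-3/4}.$$

### 4.1 Proof of Theorem 1.4 using Lemmas 4.1–4.4

Let $\tau>0$ be small, and set
$$\rho:=\tau^{-4},\qquad m:=\lfloor\tau^3k^{1/4}\rfloor,\qquad\text{so that}\quad\rho^3m^4\le k .$$
Take $k$ so large that $m\ge2$. All implied constants below are independent of $\tau$.

*Step 1: the right-hand side.* Let $1\le|j|\le C_2m/\kappa$. The real number $\sigma$ with $\lambda_\sigma=Z(j\kappa)$ has modulus $\beta^2k/(8\rho^2|j\kappa|^3)$, so $\rho m\lesssim|\sigma|\lesssim k/\rho^2$. Round it to the nearest $\sigma_j\in\sigma_0\mathbb Z$, and define $x_j$ by $\lambda_{\sigma_j}=Z(x_j)$. Then
$$|x_j-j\kappa|\lesssim m/|\sigma|\lesssim1/\rho.$$
For small $\tau$, the $x_j$ therefore satisfy the hypothesis of Lemma 4.4(ii), and the $\sigma_j$ are distinct and admissible in Lemma 4.3.

We write $\lambda_j,U_j,r_j$ for the objects with index $\sigma_j$. Since $\kappa/2\le|x_j|\lesssim m$,
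$$|\lambda_j|\sim\rho\langle x_j\rangle^{3/2},\qquad k^{-1}|\lambda_j|^3\lesssim\langle x_j\rangle^{1/2}. \tag{4.4}$$
Define
$$b_0:=\frac{P_hf}{\|P_hf\|},\qquad t_j:=\langle x_j\rangle^{-3/4},\qquad b:=b_0+\tau\sum_jt_jU_j .$$
Lemma 4.1 gives $\|b_0\|_E\lesssim1$, and (4.1) gives $\|b-b_0\|\lesssim\tau$.

*Step 2: the resolvent applied to $b$.* Let $z=Z(y+\mathrm i)$ with $y\in\mathbb R$, and write $Z':=Z'(y+\mathrm i)$. By (4.3),
$$|z|\sim\rho\langle y\rangle^{3/2},\qquad d=\operatorname{dist}(z,Q)\sim|Z'|\sim\rho\langle y\rangle^{1/2},$$
$$K_j:=\frac{|Z'|}{|z-\lambda_j|}\lesssim\frac1{\langle y-x_j\rangle}\Big(\frac{\langle y\rangle}{\langle y\rangle+\langle x_j\rangle}\Big)^{1/2}.$$
For small $\tau$, Lemma 4.2 applies at every point of $Z(\{\operatorname{Im}\zeta\ge1\})$. Put
$$Y(z):=(z-A_h)^{-1}b-\frac{b_0}z-\tau\sum_j\frac{t_jU_j}{z-\lambda_j}=(z-A_h)^{-1}\Big[\frac{A_hb_0}z+\tau\sum_j\frac{t_j(A_h-\lambda_j)U_j}{z-\lambda_j}\Big].$$
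We claim that
$$|Z'|\,\|Y(z)\|\lesssim\rho^{-1/2}\langle y\rangle^{-3/4}. \tag{4.5}$$

Pair $Y(z)$ with a unit vector $g\in\mathcal V_h$, and let $\psi$ be as in Lemma 4.2. By (2.4), the term containing $b_0$ contributes at most a multiple of
$$|Z'||z|^{-1}\|\psi\|_E\lesssim|z|^{-1/2}\sim\rho^{-1/2}\langle y\rangle^{-3/4}.$$
For the remaining terms, Lemma 4.2 gives
$$\|\psi\|+|z|^{1/2}|\psi|_T+|z|^{-1/2}\|\psi\|_E\lesssim\rho^{-1/2}\langle y\rangle^{-1/2}.$$
Use (4.1) and (4.4) for the terms containing $r_j$, and (4.2) for the rest. Their total contribution is at most a multiple of
$$\rho^{-1/2}\langle y\rangle^{-1/2}\bigg\{\Big(\sum_j\langle x_j\rangle^{-1/2}K_j^2\Big)^{1/2}+\sum_jt_jK_j\Big[\frac{\langle x_j\rangle^{3/4}}{\langle y\rangle^{3/4}}+\frac{\langle y\rangle^{3/4}}{\langle x_j\rangle^{3/4}}\Big]\bigg\}.$$
The points $x_j$ are $\kappa/2$-separated, so
$$\sum_j\langle x_j\rangle^{-1/2}K_j^2\lesssim\langle y\rangle^{-1/2},\qquad\sum_j\langle x_j\rangle^{-3/2}K_j\lesssim\langle y\rangle^{-1},\qquad\sum_jK_j\lesssim\langle y\rangle^{1/2}.$$
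For the first two bounds, use $K_j\lesssim\langle y-x_j\rangle^{-1}$ and split the sum at $|x_j|=|y|/2$. For the third, use $K_j\lesssim\langle y\rangle^{1/2}\langle y-x_j\rangle^{-3/2}$. The expression in braces is therefore $\lesssim\langle y\rangle^{-1/4}$, which proves (4.5).

*Step 3: localisation.* Let $p$ be the GMRES polynomial at step $m$ for the data $b$. By (O), the relative residual is $\|p(A_h)b\|/\|b\|$. In particular, $\|p(A_h)b\|\le\|b\|\lesssim1$. Define $F$ and $M$ as in Lemma 4.4.

By (2.8), for all $R'$ larger than a constant,
$$\|(I+e^{\mathrm i\pi/4}A_h/R')^{-1}\|\le(1-C/R')^{-1}. \tag{4.6}$$
Taking $R'=\rho m^{3/2}$ gives
$$\|F(A_h)b\|\le(1+C/\rho)\|p(A_h)b\|. \tag{4.7}$$
For $x\in\mathbb R$, let
$$H_x(z):=\Big(\frac{Z(x)-Z(x+2\mathrm i)}{z-Z(x+2\mathrm i)}\Big)^2 .$$
Then $H_x(Z(x))=1$. By (4.3) and Lemma 4.2,
$$\|H_x(A_h)\|\lesssim1,\qquad|H_x(Z(\zeta))|\lesssim\langle\operatorname{Re}\zeta-x\rangle^{-2}\quad\text{for }0\le\operatorname{Im}\zeta\le1.$$

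The curve $Z(\mathbb R+\mathrm i)$ separates the poles of the rational function $H_xF$, which lie at $Z(x+2\mathrm i)$ and $Z(\mathrm im)$, from $Q$ and the spectrum of $A_h$. Moreover, $H_xF$ decays at infinity. Multiply $Y$ by $H_xF$ and integrate along this curve. By Cauchy's formula, (4.5) and Lemma 4.4(i),
$$\Big\|H_x(A_h)F(A_h)b-H_x(0)b_0-\tau\sum_jt_jH_x(\lambda_j)F(\lambda_j)U_j\Big\|\lesssim\rho^{-1/2}M\int\frac{dy}{\langle y-x\rangle^{2}}\lesssim\tau^2M. \tag{4.8}$$

*Step 4: conclusion.* We use (4.8) twice.

First take $x=x_j$, where $j$ attains the maximum in Lemma 4.4(ii). By (4.1), the sum in (4.8) has norm $\gtrsim M$. Hence $\tau M\lesssim1+\tau^2M$, and for small $\tau$ this gives
$$M\lesssim\tau^{-1}. \tag{4.9}$$

Next take $x=0$ and pair with $b_0$. By (4.2) with $\psi=b_0$, together with (2.4), (4.1) and (4.4), we have $|\lambda_j||(U_j,b_0)|\lesssim|\lambda_j|^{1/2}$. Thus $|(U_j,b_0)|\lesssim\tau^2$. Also $t_j|H_0(\lambda_j)F(\lambda_j)|\lesssim M\langle x_j\rangle^{-2}$ and $H_0(0)=1$. So (4.8) and (4.9) give
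$$\big|(H_0(A_h)F(A_h)b,\,b_0)\big|\ge1-C\tau^2M\ge1-C\tau .$$
Now $H_0(z)=\big(1+e^{\mathrm i\pi/4}z/(2^{3/2}\rho)\big)^{-2}$, so $\|H_0(A_h)\|\le1+C/\rho$ by (4.6). Combining this with (4.7) and $\|b\|\le1+C\tau$, we obtain
$$\|p(A_h)b\|\ge(1-C\tau)\|b\| .$$
Choose $\tau$ to be a small constant multiple of $\delta$, and put $f_h:=\|P_hf\|\,b$. Since GMRES residuals are nonincreasing, the theorem follows. ∎

### 4.2 Proofs of Lemmas 4.1–4.4

Under (R2), extend the mesh of a side $\Sigma$ to a uniform mesh of the whole line, of width $h'\le1/k$. Translate it so that $0$ is a node, and let $P$ be the corresponding projection. Then $P_h(1_\Sigma g)=1_\Sigma Pg$.

Let $(e_a)$ be an orthonormal basis of the polynomials of the given degree on $[0,1]$, and put
$$E_a(y):=\int_0^1e_a(s)e^{-\mathrm iys}ds,\qquad\Pi(y,y'):=\sum_aE_a(y)\overline{E_a(y')}.$$
Poisson summation gives
$$\widehat{Pg}(\xi)=\sum_{n\in\mathbb Z}\Pi(h'\xi,h'\xi+2\pi n)\,\hat g(\xi+2\pi n/h'). \tag{4.10}$$
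The function $\Pi$ is smooth, and $|\Pi|\le1$ by Bessel's inequality. The constant basis function alone gives $\Pi(y,y)\ge\frac12$ for $|y|\le1$.

*Proof of Lemma 4.1.* Under (R2), only the term $n=0$ contributes to (4.10) when $|\xi|\le2k$. Hence $\|Pg\|_E\lesssim\|g\|_E$, and Lemma 2.1(i) gives the first claim.

Under (R1), we have $\|g\|_\infty\lesssim k^{1/2}\|g\|$ and $\|g'\|\le k\|g\|$. Cut off $1_\Sigma g$ within distance $h$ of the ends of $\Sigma$ and apply (A). This gives
$$\|(I-P_h)1_\Sigma g\|\lesssim(hk)^{1/2}\|g\|\lesssim k^{-1/4}\|g\|. \tag{4.11}$$
The first claim now follows from Lemma 2.1(i)–(ii).

On each side, $f/k$ is the restriction of a function $\chi(s)e^{\mathrm ik\gamma s}$. Here $|\gamma|<1$ is fixed and $\chi$ lies in a bounded subset of $C_c^\infty$. Up to $O(k^{-1})$ in $L^2$, this function has Fourier support in $|\xi|\le(1+|\gamma|)k/2$. The first claim and Lemma 2.1(ii) give $\|P_hf\|_E\lesssim k$.

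Let $a$ be the direction of incidence. For (1.1) there is a side on which $a\cdot n<0$. For (1.2), $|x|-x\cdot a$ does not vanish identically on $\Gamma$. In both cases (1.3) gives $\|f\|\sim k$. Finally, $\|(I-P_h)f\|\le\frac12\|f\|$ for large $k$. This follows from (4.11) under (R1), and from Poincaré's inequality, with constant $h/\pi$ on each element, under (R2). ∎

*Proof of Lemma 4.2.* Since $\mathcal V_h$ is finite-dimensional, it suffices to prove the estimates for any $\psi\in\mathcal V_h$ satisfying
$$z(\phi,\psi)-(A\phi,\psi)=(\phi,g)\qquad\text{for all }\phi\in\mathcal V_h .$$
First take $\phi=P_h\sum_j1_{\Gamma_j}\vartheta_j$, where $\hat\vartheta_j=(1-\xi^2/k^2)_+^2\hat\psi_j$. Then $(\phi,\psi)=|\psi|_T^2$, and $\|\phi\|_E\lesssim|\psi|_T$ by Lemma 4.1. By (2.4),
$$|z|\,|\psi|_T\lesssim\|\psi\|_E+\|g\|. \tag{4.12}$$
Next take $\phi=\psi$. From (2.8), and from (2.2)–(2.3), we obtain
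$$\|\psi\|_E^2\lesssim|z|\|\psi\|^2+\|g\|\|\psi\|,\qquad d\|\psi\|^2\lesssim\|\psi\|^2+\|\psi\|_E|\psi|_T+\|g\|\|\psi\|. \tag{4.13}$$

If $\|g\|\ge|z|\|\psi\|$, then $\|\psi\|\le\|g\|/d$, because $d\le|z|$. Otherwise $\|\psi\|_E\lesssim|z|^{1/2}\|\psi\|$, and (4.12) gives
$$\|\psi\|_E|\psi|_T\lesssim\|\psi\|^2+\|g\|\|\psi\|.$$
For large $C_1$, the second bound in (4.13) again yields $\|\psi\|\lesssim\|g\|/d$. The remaining estimates follow from the first bound in (4.13) and from (4.12). ∎

*Proof of Lemma 4.3.* Fix a side, contained in $L_1$, say. Choose $\chi\in C_c^\infty$ supported in its interior and equal to one on an interval $I_0$. Let $\Theta'=a_+^2$ and $\sigma_0:=2\pi/|\Theta(I_0)|$, and define
$$u_\sigma:=\chi e^{\mathrm i(ks+\sigma\Theta)},\qquad U_\sigma:=P_hu_\sigma .$$
Take $\beta:=1$ under (R1) and $\beta:=\Pi(h'k,h'k)$ under (R2). Note that $1\lesssim|\lambda_\sigma|\lesssim k^{1/2}$.

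*The Riesz bounds.* Parseval's identity in the variable $\Theta$ gives $\|\sum\alpha_\sigma e^{\mathrm i\sigma\Theta}\|\sim\|\alpha\|_{\ell^2}$, both on $I_0$ and on $[-l,l]$. Thus $u:=\sum\alpha_\sigma u_\sigma$ has $\|u\|\sim\|\alpha\|_{\ell^2}$. If $c_1$ is small and $k$ is large, then also $\|u'\|\le2k\|u\|$. Under either (R1) or (R2), it follows that $\|(I-P_h)u\|\le\frac2\pi\|u\|$. This proves the first part of (4.1).

*The action of $N$.* The substitution $t'=\Theta(s)-\Theta(s-t)$ gives, for $|s|\le l$,
$$e^{-\mathrm i\sigma\Theta(s)}J_+(\chi e^{\mathrm i\sigma\Theta})(s)=\pi^{-1/2}\int_0^\infty t'^{-1/2}G(s,t')e^{-\mathrm i\sigma t'}dt',\qquad G:=\Big(\frac{t'}t\Big)^{1/2}\frac{\chi(s-t)}{\Theta'(s-t)} .$$
The function $G$ is smooth up to $t'=0$ and vanishes for large $t'$. Also $G(s,0)=\chi(s)/a_+(s)$. By the endpoint expansion for Fourier integrals [15, §2.8], the right-hand side equals
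$$(\mathrm i\sigma)^{-1/2}G(s,0)+O(|\sigma|^{-3/2}).$$
The same expansion applies to $\partial_sG$, so the remainder estimate holds in $C^1[-l,l]$.

The term of (2.1) containing $J_-$ has phase $2k\big(s+\sigma\Theta/(2k)\big)$. For small $c_1$ the function in brackets is uniformly smooth, with derivative $\sim1$. The same computation shows that this term is $O(1)$. Since $k^{1/2}|\sigma|^{-3/2}\sim k^{-1}|\lambda_\sigma|^3$, we conclude that
$$\beta Nu_\sigma=\lambda_\sigma u_\sigma+k^{-1}|\lambda_\sigma|^3r_\sigma+O_{L^2}(1),\qquad r_\sigma=1_{\Gamma_1}g_\sigma e^{\mathrm i(ks+\sigma\Theta)}, \tag{4.14}$$
with $g_\sigma$ uniformly bounded in $C^1[-l,l]$.

Write $g_\sigma(s)=g_\sigma(-l)+\int_{-l}^sg_\sigma'(t)\,dt$. Minkowski's inequality and the Parseval bound above give the second part of (4.1).

By (2.2) and (4.14), $\|u_\sigma\|_E^2\lesssim|\lambda_\sigma|$. Also
$$|u_\sigma|_T\le2k^{-1}\|(\xi-k)\hat u_\sigma\|\lesssim|\sigma|/k\sim|\lambda_\sigma|^{-2}. \tag{4.15}$$
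By (2.3), $|(Bu_\sigma,\psi)|$ is therefore bounded by a multiple of the right-hand side of (4.2).

*The effect of the projection.* Let $v_\sigma:=U_\sigma-\beta u_\sigma$. Then $\|v_\sigma\|\lesssim1$, and we claim that
$$|v_\sigma|_G\lesssim|\lambda_\sigma|^{-1/2}. \tag{4.16}$$
Under (R1), $\|v_\sigma\|\lesssim hk\lesssim k^{-1/2}$. Hence $\|v_\sigma\|_E\lesssim k^{-1/4}$, which suffices.

Under (R2), with $c_1$ small, two integrations by parts give $|\hat u_\sigma(\xi)|\lesssim|\xi-k|^{-2}$ for $|\xi-k|\ge k/2$. For $|\xi|\le2k$, (4.10) then gives
$$|\hat v_\sigma(\xi)|\lesssim1_{\{|\xi-k|\le k/2\}}\frac{|\xi-k|}k|\hat u_\sigma(\xi)|+k^{-2}.$$
Hölder's inequality and (4.15) yield
$$|v_\sigma|_G\lesssim\big\|(|\xi-k|/k)^{3/4}\hat u_\sigma\big\|+k^{-3/2}\lesssim|\lambda_\sigma|^{-3/2}.$$
This proves (4.16), and with it the third part of (4.1).

Finally, for $\psi\in\mathcal V_h$ we have $(U_\sigma,\psi)=(u_\sigma,\psi)$, so
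$$((A-\lambda_\sigma)U_\sigma,\psi)=((\beta N-\lambda_\sigma)u_\sigma,\psi)+\beta(Bu_\sigma,\psi)+(Av_\sigma,\psi).$$
The first two terms were treated above. The third is bounded using (2.4) and (4.16). This proves (4.2). ∎

*Proof of Lemma 4.4.* By scaling we may take $\rho=1$. The function $F\circ Z$ tends to zero at infinity. Its only possible pole in the upper half-plane is at $\mathrm im$, with order at most $2m$. Apply the maximum principle to
$$\frac{F(Z(\zeta))}{(\zeta+\mathrm i)^{3/4}}\Big(\frac{\zeta-\mathrm im}{\zeta+\mathrm im}\Big)^{2m}.$$
For $0\le\operatorname{Im}\zeta\le1$ this gives
$$|F(Z(\zeta))|\le M|\zeta+\mathrm i|^{3/4}\Big(\frac{m+1}{m-1}\Big)^{2m}\le81M|\zeta+\mathrm i|^{3/4},$$
which proves (i).

Apply the maximum principle also to $F(z)(1+e^{\mathrm i\pi/4}z)^{-1/2}$ in $Q$. Together, the two bounds show that
$$|F(z)|\lesssim M(1+|z|)^{1/2}\qquad\text{on }Q\cup Z(\{0\le\operatorname{Im}\zeta\le1\}).$$
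By (4.3), for real $x$ this set contains a disc of radius $\sim\langle x\rangle^{1/2}$ about $Z(x)$. Cauchy's estimate gives $|(F\circ Z)'(x)|\lesssim M\langle x\rangle^{3/4}$. Hence the function
$$x\mapsto|F(Z(x))|\langle x\rangle^{-3/4} \tag{4.17}$$
is Lipschitz with constant $CM$, where $C$ is absolute.

It remains to locate its maximum. Let $R:=m^{3/2}$. On $[0,R]$ we have $|p|\le4^m(m+1)M$. The Bernstein–Walsh inequality for an interval gives $|p(z)|\le(C|z|/R)^m\max_{[0,R]}|p|$ for $|z|\ge R$. On $Q$ we also have $|1+e^{\mathrm i\pi/4}z/R|\ge|z|/R$. Therefore
$$|F(z)|\le(m+1)M\,(CR/|z|)^m\qquad\text{for }z\in Q,\ |z|\ge R.$$
For a large absolute constant $C_2$, it follows that $|F(Z(x))|\le M$ when $|x|\ge C_2m$. The function (4.17) thus attains its maximum $M$ in $|x|\le C_2m$. Every point of this interval is within $2\kappa$ of some $x_j$. Choosing $\kappa$ small gives (ii). ∎
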